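# Root-n Statistical Inference from One Function Value per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals of width $n^{-1/2}$ for zeroth-order stochastic optimization usually require evaluating each random sample at two points. With one evaluation per sample, the classical theory gives slower, nonparametric rates. We show that one evaluation is enough when the loss is a convex function of a hidden linear score, as in linear, logistic, robust and quantile regression. For a known loss, we construct an exactly unbiased one-point gradient estimator with bounded variance. Our main theorem treats regression models in which the loss and the data distribution are both unknown. A Polyak-Ruppert averaged algorithm then still satisfies a root-$n$ central limit theorem centred at the true minimizer, and it yields asymptotically exact confidence intervals. We also determine the value of a second evaluation in growing dimension. For the absolute loss and polynomially large $n\ge d^3$, the minimax excess risk is of order $\sqrt{d/n}\,\log n$ with one evaluation and $\sqrt{d/n}$ with two.

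## 1. Introduction

We study the problem
$$x^*=\arg\min_{x\in\mathcal X}\{f(x)=\mathbb E[F(x,\zeta)]\},\qquad \mathcal X\subset\mathbb R^d,$$
when only values of $F$ are observed. Jin, Xiao and Balasubramanian [JXB21] proved a central limit theorem for the Polyak-Ruppert average in the *two-point* setting, where each sample $\zeta$ is evaluated twice. Their limit is centred at the minimizer of a smoothed objective. They left open the question of inference in the *one-point* setting. There, each oracle call at a point $x'\in\mathbb R^d$ returns $F(x',\zeta)$ for a fresh sample, which is never seen again.

The classical theory is discouraging. If $f$ has $\beta$ derivatives and the noise is additive Gaussian, the minimax rate for estimating $x^*$ is $n^{-(\beta-1)/(2\beta)}$ [Che88, PT90]. In statistical problems, however, the noise is not additive. The examples of [JXB21] and [CLLZ21] all have the form
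$$F(x,\zeta)=\ell(r(x,\zeta)),\qquad r(x,\zeta)=\langle a,x\rangle+b,\qquad \zeta=(a,b).\tag{1}$$
We call the convex function $\ell:\mathbb R\to\mathbb R$ the *link* and $r$ the *score*. Neither $a$ nor $b$ is observed. Finite-difference methods use the observed value only as an estimate of $f$. We show that suitable nonlinear functions of it restore the parametric rate.

### 1.1. Our Contributions

- For a known link, we give an exactly unbiased one-point gradient estimator with a fixed probing radius, and a root-$n$ central limit theorem centred at $x^*$ (Theorem 2.1).
- Our main result is a root-$n$ central limit theorem, with online confidence intervals, when the link is an *unknown* convex function that need not be differentiable (Theorem 3.1). For the same objectives, an oracle with additive Gaussian noise allows no minimax rate faster than $n^{-3/8}$.
- In growing dimension, one evaluation attains the two-point rate $\sqrt{d/n}$ for smooth known links. For the absolute loss it loses exactly one logarithm, and no algorithm avoids this loss (Theorem 4.1).

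### 1.2. Motivating Application

The motivating problem of [JXB21] is to combine predictors linearly when the data are held by someone else. Suppose that each record is scored once, for instance because it is a day of operation that cannot be replayed. The reported number is the cost of the gap between a linear forecast and an outcome. That cost may be asymmetric, and its formula may be undisclosed. Theorem 3.1 gives confidence intervals for the best weights from these numbers alone. We need the exact cost of a single record, so averages over a test set are not covered.

### 1.3. Related Works on Inference and One-point Feedback

Root-$n$ inference from several evaluations per sample is developed in [JXB21, CLLZ21]; see [YN26] for constrained problems. Limit theorems with independent evaluations go back to [Sac58, Fab67], and [DR97] treats averaging. Their rates are slower than $n^{-1/2}$ except for special objectives.

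The closest precedent is due to Shamir [Sha13], who obtained the parametric rate for quadratic $f$ and a better dimension dependence for ridge regression. For general convex objectives, with queries confined to the feasible set, one-point optimization needs at least order $d^{5/2}/\varepsilon^2$ calls at small error $\varepsilon$; see [ODG26]. Order $d/\varepsilon^2$ two-point calls suffice for Lipschitz losses [DJWW15, Sha17]. Regret for regression from loss values is studied in [SSNH24]. Learning from a few coordinates of each example is studied in [HK12, BHK16].

We borrow several tools. The differentiation formula is M. Riesz's [Rie14], and it also appears as a parameter-shift rule for quantum circuits [WIWL22]. Polynomial ridge expansions are classical in tomography [LS75]. Sampling one term of a series to remove bias is used in [CSS11, RG15]. Our calibration step resembles the special regressor method [Lew00], and root-$n$ estimation of an unknown monotone transformation with observed covariates is due to [Hor96].

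Section 2 treats known links, Section 3 unknown links, and Section 4 growing dimension. The proofs are in the appendix.

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_p$ is an $L^p$ norm. The vector $u$ is uniform on $\{\pm1\}^d$ and independent of $\zeta$. We write $e_1$ for the first basis vector and $\Pi$ for the projection onto $\mathcal X$. The constants $c,C$ may change from line to line.

## 2. Asymptotic Normality with a Known Link

### 2.1. Preliminaries

**Assumption 2.1.** The set $\mathcal X$ is compact and convex, and $x^*$ lies in its interior. Near $x^*$ we have $\nabla f(x)=H(x-x^*)+O(\|x-x^*\|^2)$, where $H\succ0$. The step sizes are $\eta_i=\eta i^{-\alpha}$ with $\eta>0$ and $1/2<\alpha<1$.

Call $\ell$ *readable* if it is strictly monotone, or if it is even and strictly increasing on $[0,\infty)$. One call then reveals $r$ or $|r|$, respectively. In the second case, every function that we apply to $r$ will be even. The logistic, squared, Huber and absolute losses are readable.

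For $N\ge1$, let $\mathcal R_N$ be the law that puts mass $(2N\sin(\theta_m/2))^{-2}$ at $\theta_m=(2m-1)\pi/(2N)$, for $m=1,\dots,2N$. Riesz's formula [Rie14] states that these masses sum to one, and that every trigonometric polynomial $\tau$ of degree at most $N$ satisfies
$$\tau'(0)=N\,\mathbb E[\sin(N\Theta)\,\tau(\Theta)],\qquad \Theta\sim\mathcal R_N.\tag{2}$$

Fix $\nu>0$. The *probes* are the points $x+tu$ with $x\in\mathcal X$ and $|t|\le\nu$. Suppose that $\ell=\text{const}+\sum_{j\ge1}p_j$ on the range of the scores at the probes, where $p_j$ is a polynomial of degree at most $N_j$. Draw $J$ with $\mathbb P(J=j)=1/(j(j+1))$, and then draw $\Theta\sim\mathcal R_{N_J}$. Our estimator is
$$G(x)=\frac{J(J+1)N_J}{\nu}\,\sin(N_J\Theta)\;p_J\big(r(x+\nu\sin\Theta\;u,\zeta)\big)\,u.\tag{3}$$
It uses one oracle call.

**Lemma 2.1.** *Suppose that $\zeta$ has moments of all orders, and that $\mathbb E\,p_j(r(x+tu,\zeta))^2\le A_j^2$ for all $x\in\mathcal X$ and $|t|\le\nu$. Suppose also that $M^2=\sum_j j^2N_j^2A_j^2<\infty$. Then, on $\mathcal X$,*
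$$\mathbb E\,G(x)=\nabla f(x),\qquad \mathbb E\|G(x)\|^2\le 2dM^2/\nu^2,$$
*and $x\mapsto G(x)$ is continuous in $L^2$.*

On the boundary of $\mathcal X$, $\nabla f$ denotes the continuous extension from the interior.

**Lemma 2.2.** *An expansion as in Lemma 2.1 exists in each of the following cases. Its terms are even if $\ell$ is even.*

*(a) $\ell\in C^4$ has polynomially bounded derivatives, and $\mathbb E\exp(r(x+tu,\zeta)^2/R^2)\le2$ for all $x\in\mathcal X$ and $|t|\le\nu$. In this case $M^2\le C\sum_{i=1}^4R^{2i}\,\mathbb E\,\ell^{(i)}(RZ)^2$, where $Z\sim N(0,1)$ and $C$ is absolute.*

*(b) The scores at the probes lie in $[-R,R]$ and have uniformly bounded densities.*

The expansion depends only on $\ell$ and $R$. Case (a) covers both examples of [JXB21]. Case (b) allows links with kinks.

### 2.2. Central Limit Theorem

With independent copies $G_i$ of (3) and $x_0\in\mathcal X$, set
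$$x_i=\Pi\big(x_{i-1}-\eta_iG_i(x_{i-1})\big),\qquad \bar x_n=\frac1n\sum_{i=0}^{n-1}x_i.\tag{4}$$

**Theorem 2.1.** *Let $\ell$ be readable. Under Assumption 2.1 and either case of Lemma 2.2,*
$$\sqrt n(\bar x_n-x^*)\xrightarrow{D}N(0,H^{-1}QH^{-1}),\qquad Q=\mathbb E[G(x^*)G(x^*)^T].$$

The limit is centred at $x^*$ for every fixed $\nu$. No smoothing parameter has to be sent to zero.

## 3. Online Inference with an Unknown Link

We now remove all knowledge of the shape of $\ell$, and we no longer assume that it is readable. Shifting $b$ and shifting the argument of $\ell$ in the opposite direction leaves $F$ unchanged. We may therefore take $\mathbb Eb=0$.

**Assumption 3.1.**

(i) The vector $a$ is bounded, and the model has an intercept: $a_1=1$.

(ii) Given $a$, the variable $b$ has a density $q(\cdot\mid a)$ on $\mathbb R$ whose derivative is Lipschitz, uniformly in $a$.

(iii) Numbers $R,y_0,L$ are known such that $b$ and the scores at the probes lie in $[-R,R]$, and
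$$\arg\min\ell\subset(-R,R),\qquad [-R,3R]\subset\{\ell\le y_0\}\subset[R-L,L-R].$$

Part (iii) asks only for crude bounds. For bounded data and any convex $\ell$ that tends to infinity in both directions, it holds when $R$, then $y_0$, then $L$ are taken large enough.

Let $t_k(s)=\cos(k\arccos(s/3L))$ be the Chebyshev polynomials of $[-3L,3L]$. The corresponding coefficients of a function $g$ are $c_k(g)=\frac2\pi\int_0^\pi g(3L\cos\phi)\cos(k\phi)\,d\phi$.

**Algorithm 1 (One-point averaging with an unknown link).**

1. Call the oracle at $U_1e_1,\dots,U_ne_1$, where the $U_i$ are independent and uniform on $[-L,L]$. Let $Y_i$ be the responses.
2. For $y\le y_0$, set $\hat w(y)=\frac{2L}n\#\{i:Y_i\le y\}$. Let $\hat z(y)$ be the average of the $U_i$ with $Y_i\le y$, or $0$ if there are none. Put $\hat\lambda_\pm=\hat z\pm\hat w/2$ and
$$\hat\ell(s)=-\int_{-\infty}^{y_0}\mathbf 1\{\hat\lambda_-(y)<s<\hat\lambda_+(y)\}\,dy.$$
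3. Set $\hat c_k=c_k(\hat\ell)\mathbf 1\{k\le n^{1/4}\}$, $\ \hat p_j=\sum_{2^{j-1}\le k<2^j}\hat c_kt_k$ and $N_j=2^j$.
4. Run $n$ steps of (4), with $\hat p_j$ in place of $p_j$. When the score at a probe $x'$ is needed, call the oracle at $x'+2Re_1$. If the response is $Y$, use $\hat\lambda_+(Y)-2R$ as the score.
5. Output $\bar x_n$.

The algorithm makes $2n$ one-point calls, all in a fixed bounded set.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, the output of Algorithm 1 satisfies*
$$\sqrt n(\bar x_n-x^*)\xrightarrow{D}N(0,V),\qquad V=H^{-1}(Q+Q')H^{-1}.$$
*Here $Q$ is the matrix of Theorem 2.1 for the Chebyshev expansion of $\bar\ell=\min(\ell,y_0)-y_0$. The finite matrix $Q'$ is the limiting covariance of the calibration error, defined in Appendix B.*

*Proof sketch.* A uniform intercept makes the score exactly uniform on $[R-L,L-R]$, whatever the law of $b$. The length and midpoint of each sublevel set of $\ell$ are therefore a probability and a conditional mean, which Step 2 estimates. The bias of the resulting gradient estimator is, to first order, an integral of these estimation errors, and so is asymptotically normal at rate $n^{-1/2}$. Averaging adds an independent Gaussian term. The full proof is in Appendix B.

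Confidence intervals need no estimate of $H$, $Q$ or $Q'$. We use independent runs, as in [ZLWW24].

**Corollary 3.1.** *Run a fixed number $m\ge2$ of independent copies of the algorithm in Theorem 2.1 or 3.1. Let $v$ be a direction with positive limiting variance. Let $\hat\theta$ and $\hat s^2$ be the sample mean and variance of the $m$ values of $\langle v,\bar x_n\rangle$. Then the Student interval*
$$\hat\theta\pm t_{m-1,1-\gamma/2}\,\hat s/\sqrt m$$
*has length $O_P(n^{-1/2})$, and it covers $\langle v,x^*\rangle$ with probability tending to $1-\gamma$.*

This follows from the theorems by the continuous mapping theorem.

**Remark 3.1.** The gain does not come from extra smoothness of $f$. Take $d=1$ and $\ell=|\cdot|$, so that $f''(x)=2q(-x)$. Add $h^4\psi((x-x^*)/h)$ to $f$, where $\psi$ is a small smooth bump with $\psi'(0)\ne0$. This preserves Assumption 3.1, uniformly for small $h$, and moves $x^*$ by order $h^3$. An oracle returning $f(x')+N(0,1)$ cannot detect the change when $nh^8$ is small. This is the argument of [Che88, PT90], and it limits the minimax rate for such an oracle to $n^{-3/8}$.

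## 4. Minimax Rates in Growing Dimension

Let $\mathcal X$ be the unit ball, and let the link be known. Let $\mathcal P$ be the set of laws of $\zeta$ such that
$$\mathbb E\exp\big(r(x+tu,\zeta)^2\big)\le2\qquad\text{for all }\|x\|\le1,\ |t|\le1.$$
It contains every law with $\|a\|\le1/4$ and $|b|\le1/4$. No density or curvature is assumed. Define
$$\mathfrak M_k(\ell)=\inf\ \sup_{P\in\mathcal P}\ \big[\mathbb Ef(\hat x)-\min_{\mathcal X}f\big].$$
The infimum is over all adaptive, randomized algorithms that use $n$ samples, evaluate each at $k$ points of $\mathbb R^d$, and output $\hat x\in\mathcal X$.

**Theorem 4.1.** *There are absolute constants $c,C,d_0>0$ with the following properties. Let $\ell$ be convex, $1$-Lipschitz and readable, and let $n\ge2d$.*

*(a) $\mathfrak M_2(\ell)\le C\sqrt{d/n}$, and $\mathfrak M_1(\ell)\le C\sqrt{d/n}\,\log(n/d)$.*

*(b) If $\ell\in C^4$, then $\mathfrak M_1(\ell)\le C\max_{1\le i\le4}\|\ell^{(i)}\|_\infty\sqrt{d/n}$.*

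*(c) If $d\ge d_0$ and $d^3\le n\le\exp(d^{1/3})$, then*
$$\mathfrak M_1(|\cdot|)\ge c\sqrt{d/n}\,\log d,\qquad \mathfrak M_2(|\cdot|)\ge c\sqrt{d/n}.$$

The two-point bounds are standard [DJWW15, Sha17] and are included for comparison. For $d^3\le n\le d^A$ with $A$ fixed, the theorem gives
$$\mathfrak M_1(|\cdot|)\asymp\sqrt{d/n}\,\log n\asymp\mathfrak M_2(|\cdot|)\,\log n.$$

## 5. Conclusion

For losses of the form (1), one function value per sample supports root-$n$ inference, even when the link is unknown. The proofs rely on the linear score and on exact observation of each loss value. We do not claim that the limiting covariances are the smallest possible. It remains to find the optimal covariance, and to treat unknown links in growing dimension.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.1.** Put $s=r(x,\zeta)$ and $f_j(x)=\mathbb E\,p_j(r(x,\zeta))$. Apply (2) to $\tau(\theta)=p_j(s+\nu\langle a,u\rangle\sin\theta)$. Since $\mathbb Euu^T=I$,
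$$\mathbb E[G(x)\mathbf 1\{J=j\}]=\mathbb E[p_j'(s)\langle a,u\rangle u]=\nabla f_j(x).$$
This vector has norm at most $\sqrt d\,N_jA_j/\nu$, and $\sum N_jA_j<\infty$ by Cauchy-Schwarz. Hence $f=\text{const}+\sum f_j$ can be differentiated term by term, which proves unbiasedness. Next,
$$\mathbb E[\|G(x)\|^2\mathbf 1\{J=j\}]\le d\,j(j+1)N_j^2A_j^2/\nu^2.$$
Summing gives the moment bound. Each $G(x)\mathbf 1\{J=j\}$ is a polynomial in $x$ with coefficients in $L^2$, and their sum converges in $L^2$ uniformly on $\mathcal X$. This gives continuity. ∎

**Proof of Lemma 2.2.** (a) Expand $\ell(Rs)=\sum_kc_kh_k(s)$ in the Hermite polynomials that are orthonormal for $N(0,1)$. Take $p_k=c_kh_k(\cdot/R)$ and $N_k=k$. Since $h_k'=\sqrt k\,h_{k-1}$, Parseval's identity gives
$$\sum_kk^4c_k^2\le C\sum_{i=1}^4R^{2i}\,\mathbb E\,\ell^{(i)}(RZ)^2.$$
We also have $|h_k(s)|\le e^{s^2/4}$ [Ind61]. So the series converges everywhere, and we may take $A_k=2^{1/4}|c_k|$.

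(b) The periodic function $\phi\mapsto\ell(R\cos\phi)$ is Lipschitz, and its derivative has bounded variation. Its cosine coefficients thus satisfy $|c_k|\le Ck^{-2}$. Let $p_j(R\cos\phi)=\sum_{2^{j-1}\le k<2^j}c_k\cos k\phi$ and $N_j=2^j$. The density bound and Parseval's identity give $A_j^2\le C8^{-j}$.

In both cases the odd coefficients vanish when $\ell$ is even. ∎

The next lemma adapts the argument of [PJ92] to a slightly biased estimator. Write $G(x)=G(x,\omega)$, where $\omega=(J,\Theta,u,\zeta)$.

**Lemma A.1.** *Let Assumption 2.1 and the conclusions of Lemma 2.1 hold. Let $\hat G(x,\omega)$ have mean $\nabla f(x)+B(x)$. Suppose that, for some $A$ and some $\epsilon\le1$, and for all $x\in\mathcal X$,*
$$\mathbb E\|\hat G(x)-G(x)\|^2\le\epsilon^2,\qquad \sqrt n\|B(x^*)\|\le A,\qquad \sqrt n\|B(x)-B(x^*)\|\le A\|x-x^*\|+\epsilon.$$
*Then $n$ steps of (4) with $\hat G$ satisfy*
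$$\mathbb E\Big\|\sqrt n\,H(\bar x_n-x^*)+\frac1{\sqrt n}\sum_{i=1}^nG(x^*,\omega_i)+\sqrt n\,B(x^*)\Big\|\le3\epsilon+o(1),$$
*where the term $o(1)$ depends on $\hat G$ only through $A$.*

*Proof.* Put $\Delta_i=x_i-x^*$ and $\hat G_i=\hat G(x_{i-1},\omega_i)$. Convexity, compactness and Assumption 2.1 give $\langle\nabla f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ on $\mathcal X$, for some $\mu>0$. Also $\sup\|B\|^2\le C/n\le C\eta_i$ for $i\le n$. Therefore
$$\mathbb E\|\Delta_i\|^2\le(1-\mu\eta_i)\,\mathbb E\|\Delta_{i-1}\|^2+C\eta_i^2,$$
and induction gives $\mathbb E\|\Delta_i\|^2\le C\eta_i$.

Write $x_i=x_{i-1}-\eta_i(\hat G_i-\chi_i)$, so that $\|\chi_i\|\le\|\hat G_i\|$. Let $2\rho$ be the distance from $x^*$ to the boundary. Then $\chi_i=0$ unless $\|\Delta_{i-1}\|>\rho$ or $\eta_i\|\hat G_i\|>\rho$. Hence
$$\mathbb E\|\chi_i\|\le C\,\mathbb P(\|\Delta_{i-1}\|>\rho)+\eta_i\,\mathbb E\|\hat G_i\|^2/\rho\le C\eta_i.$$

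Let $\xi_i$ be $\hat G_i$ minus its conditional mean given the past. Then
$$H\Delta_{i-1}=\frac{\Delta_{i-1}-\Delta_i}{\eta_i}+\chi_i+O(\|\Delta_{i-1}\|^2)-B(x_{i-1})-\xi_i.$$
Sum over $i\le n$ and divide by $\sqrt n$. We bound each contribution in $L^1$.

- Summation by parts bounds the first term by $Cn^{(\alpha-1)/2}$.
- The next two terms contribute at most $Cn^{1/2-\alpha}$.
- Replacing $B(x_{i-1})$ by $B(x^*)$ costs at most $\epsilon+Cn^{-\alpha/2}$.
- The differences $\xi_i-G(x^*,\omega_i)$ are martingale differences. By $L^2$ continuity, their second moments are at most $2\epsilon^2+o(1)$ as $i\to\infty$. Replacing $\xi_i$ by $G(x^*,\omega_i)$ thus costs at most $\sqrt2\,\epsilon+o(1)$. ∎

**Proof of Theorem 2.1.** Apply Lemma A.1 with $\hat G=G$, followed by the central limit theorem for i.i.d. vectors. ∎

## Appendix B. Proofs for Section 3

Here constants may depend on the problem, but not on $n$, $j$, $k$, $x$ or $y$.

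For $\min\ell<y\le y_0$, write $\{\ell\le y\}=[\lambda_-(y),\lambda_+(y)]$. Let $w(y)$ be the length of this interval and $z(y)$ its midpoint. Then
$$\bar\ell(s)=-\int_{\min\ell}^{y_0}\mathbf 1\{\lambda_-(y)<s<\lambda_+(y)\}\,dy.$$
The link is strictly increasing on $[R,\infty)$. So Step 4 reads a true score $s\in[-R,R]$ as $s+\delta(s)$, where
$$\delta(s)=(\hat\lambda_+-\lambda_+)(\ell(s+2R)).$$
Both $\hat\ell$ and $\bar\ell$ vanish outside $[-2L,2L]$. Since $L\ge4R$, we also have $|s+\delta(s)|\le5L/2$.

**Lemma B.1.** *We have $\|\hat\ell-\bar\ell\|_1+\|\delta\|_2=O_P(n^{-1/2})$. If $g$ is bounded and continuous and $\Gamma\in L^2[-R,R]$, then there is a centred, square-integrable $\Psi$ such that*
$$\sqrt n\Big[\int(\hat\ell-\bar\ell)g+\int\delta\,\Gamma\Big]=\frac1{\sqrt n}\sum_{i=1}^n\Psi(U_i,Y_i)+o_P(1).$$

*Proof.* Fix $y$. Given $b$, the event $\{Y\le y\}$ is $\{U\in[\lambda_--b,\lambda_+-b]\}$, and this interval lies inside $[-L,L]$. Its conditional probability is $w/2L$, whatever the value of $b$. Hence
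$$\mathbb P(Y\le y)=w/2L,\qquad \mathbb E[U\mid Y\le y]=z-\mathbb Eb=z.$$
Let $S$ be the binomial count $\#\{i:Y_i\le y\}$. Then $\mathbb E[(\hat z-z)^2\mid S]\le2L^2/(S+1)$ and $\mathbb E(S+1)^{-1}\le2L/(nw)$. Also $\operatorname{Var}\hat w\le2Lw/n$. Therefore
$$\mathbb E(\hat\lambda_\pm(y)-\lambda_\pm(y))^2\le \frac{C}{n\,w(y)}.\tag{5}$$
The function $w$ is concave, so $w(y)\ge c(y-\min\ell)$, and $w^{-1/2}$ is integrable. Moreover $w\ge w(\ell(R))>0$ at the levels that enter $\delta$. The first claim now follows from (5) and
$$\|\hat\ell-\bar\ell\|_1\le\int_{\min\ell}^{y_0}\big(|\hat\lambda_+-\lambda_+|+|\hat\lambda_--\lambda_-|\big)\,dy.$$

For the second claim, define
$$\psi_\pm^y(U,Y)=\frac{2L}{w}(U-z)\mathbf 1\{Y\le y\}\pm\Big(L\,\mathbf 1\{Y\le y\}-\frac w2\Big).$$
These variables are centred and have variance at most $C/w$. Since $S/n\to w/2L$, for each $y$ we have
$$\sqrt n(\hat\lambda_\pm-\lambda_\pm)=n^{-1/2}\sum_i\psi_\pm^y(U_i,Y_i)+o_P(1).$$
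By continuity of $g$, we also have
$$\sqrt n\int_{\lambda_\pm}^{\hat\lambda_\pm}g=g(\lambda_\pm)\,n^{-1/2}\sum_i\psi_\pm^y(U_i,Y_i)+o_P(1).$$
By (5), both remainders have $L^2$ norm at most $Cw(y)^{-1/2}$. They therefore tend to zero in $L^1$, and dominated convergence lets us integrate the expansions over the levels. This proves the claim with
$$\Psi=-\int_{\min\ell}^{y_0}\big[g(\lambda_+)\psi_+^y-g(\lambda_-)\psi_-^y\big]dy+\int_{-R}^R\Gamma(s)\,\psi_+^{\ell(s+2R)}\,ds.$$
Minkowski's inequality shows that $\Psi\in L^2$. ∎

**Proof of Theorem 3.1.** Let $c_k=c_k(\bar\ell)$ and $p_j=\sum_{2^{j-1}\le k<2^j}c_kt_k$. Let $G$ be the estimator (3) built from these $p_j$ and the true score. As in Lemma 2.2(b), we have $|c_k|\le Ck^{-2}$. The scores have bounded densities, and $\bar\ell=\ell-y_0$ on $[-R,R]$. So Lemma 2.1 applies to $G$.

Let $\hat G$ be the estimator used in Step 4. Condition on the data from Step 1, and work on the event
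$$\|\hat\ell-\bar\ell\|_1+\|\delta\|_2\le A_0n^{-1/2}.$$
By Lemma B.1, its probability is arbitrarily close to one when $A_0$ is large. Constants may now depend on $A_0$.

*Step 1: the polynomials.* We have $|c_k(\hat\ell)-c_k|\le C\|\hat\ell-\bar\ell\|_1$, because both functions are supported away from $\pm3L$. Separating $k\le n^{1/4}$ from $k>n^{1/4}$ gives
$$|\hat c_k-c_k|\le C\min(n^{-1/2},k^{-2})\le Cn^{-1/16}k^{-7/4}.$$
On $[-5L/2,5L/2]$, the substitution $s=3L\cos\phi$ is smooth and has a smooth inverse. Parseval's identity and the triangle inequality then give the following bounds on this interval:
$$\begin{gathered}2^j\|\hat p_j-p_j\|_2+\|\hat p_j'-p_j'\|_2\le Cn^{-1/16}2^{-j/4},\\ \|p_j'\|_2\le C2^{-j/2},\qquad\|\hat p_j'\|_\infty\le C,\qquad\|\hat p_j''\|_\infty\le C2^j.\end{gathered}\tag{6}$$
Also $\hat p_j=0$ unless $2^j\le2n^{1/4}$. It follows that, uniformly in $x$,
$$\mathbb E\|\hat G(x)-G(x)\|^2\le C\sum_jj^24^j\big(\|\hat p_j-p_j\|_2^2+\|\hat p_j'\|_\infty^2\|\delta\|_2^2\big)\le Cn^{-1/8}.\tag{7}$$

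*Step 2: a formula for the mean.* With $\Theta\sim\mathcal R_{2^j}$, define
$$\mu_{j,x}(s)=\frac{2^j}\nu\,\mathbb E\big[\sin(2^j\Theta)\,q(s-\langle a,x+\nu\sin\Theta\,u\rangle\mid a)\,u\big].$$
Then
$$\mathbb E\hat G(x)=\sum_j\int\hat p_j\,\mu_{j,x}+\sum_j\int\big[\hat p_j(s+\delta(s))-\hat p_j(s)\big]\mu_{j,x}(s)\,ds.\tag{8}$$
By (2), $\mathbb E\sin(2^j\Theta)=0$. We may therefore subtract $q(s-\langle a,x\rangle\mid a)$ inside the definition of $\mu_{j,x}$. By Assumption 3.1, the resulting difference and its gradient in $x$ are at most $C|\sin\Theta|$. Furthermore,
$$N\,\mathbb E|\sin\Theta|\le\frac1{2N}\sum_{m=1}^{2N}\frac1{\sin(\theta_m/2)}\le C\log(2N),\qquad\Theta\sim\mathcal R_N.$$
Hence
$$\|\mu_{j,x}\|_\infty\le Cj,\qquad\|\mu_{j,x}-\mu_{j,x'}\|_\infty\le Cj\|x-x'\|.\tag{9}$$

*Step 3: the error in the link.* Put $g_x(s)=-\mathbb E[a\,q'(s-\langle a,x\rangle\mid a)]$. This is the gradient in $x$ of the density of the score. It is Lipschitz in $(s,x)$, vanishes outside $[-R,R]$, and has integral zero. We have $\nabla f(x)=\int\bar\ell\,g_x$.

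By (2), the first sum in (8) equals $\sum_k\hat c_k\gamma_k$, where $\gamma_k=\int t_kg_x$. Up to a constant factor, the $\gamma_k$ are the cosine coefficients of the Lipschitz function $\sin\phi\;g_x(3L\cos\phi)$. So $\sum k^2\|\gamma_k\|^2\le C$. Parseval's identity gives $\int\hat\ell\,g_x=\sum_{k\ge1}c_k(\hat\ell)\gamma_k$. For $k>n^{1/4}$ we have $|c_k(\hat\ell)|\le Cn^{-1/2}$. Therefore
$$\Big\|\sum_k\hat c_k\gamma_k-\int\hat\ell\,g_x\Big\|\le Cn^{-1/2}\sum_{k>n^{1/4}}\|\gamma_k\|\le Cn^{-5/8}.$$

*Step 4: the error in reading the score.* Put $\Gamma_x=\sum_jp_j'\,\mu_{j,x}$. By (6) and (9), this series converges in $L^2[-R,R]$, and its sum is Lipschitz in $x$. By Taylor's theorem, the second sum in (8) differs from $\int\delta\,\Gamma_x$ by at most
$$C\sum_jj\big(\|\hat p_j'-p_j'\|_2\|\delta\|_2+\|\hat p_j''\|_\infty\|\delta\|_2^2\big)\le Cn^{-9/16}.$$

*Step 5: conclusion.* Uniformly in $x$, the bias of $\hat G$ is
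$$B(x)=\int(\hat\ell-\bar\ell)\,g_x+\int\delta\,\Gamma_x+O(n^{-9/16}).$$
Together with (7), this verifies the hypotheses of Lemma A.1 with a constant $A$ and $\epsilon=Cn^{-1/16}$. Now apply Lemma B.1, coordinate by coordinate, with $g=g_{x^*}$ and $\Gamma=\Gamma_{x^*}$. Since $A_0$ was arbitrary, we obtain unconditionally
$$\sqrt n\,H(\bar x_n-x^*)=-\frac1{\sqrt n}\sum_{i=1}^nG(x^*,\omega_i)-\frac1{\sqrt n}\sum_{i=1}^n\Psi(U_i,Y_i)+o_P(1).$$
The two sums are independent, and each has i.i.d. centred terms. The theorem follows with $Q'=\mathbb E\Psi\Psi^T$. ∎

## Appendix C. Proofs for Section 4

All constants in this appendix are absolute.

### C.1. Proof of Theorem 4.1(a) and (b)

Write $s=r(x,\zeta)$ and $v=\langle a,u\rangle=(r(u,\zeta)-r(-u,\zeta))/2$. For laws in $\mathcal P$, we have $\mathbb Ee^{s^2}\le2$ and $\mathbb Ee^{v^2}\le2$. In particular, $\mathbb E\|a\|^2\le1$.

Consider the two-point estimator $\nu^{-1}(F(x+\nu Z,\zeta)-F(x,\zeta))Z$, with $Z\sim N(0,I)$. Its second moment is at most $d+2$. It is unbiased for the gradient of a convex function within $\nu$ of $f$. Lemma D.1, with $\nu$ small, gives the bound on $\mathfrak M_2$. Part (b) follows from Lemmas 2.1, 2.2(a) and D.1, with $R=\nu=1$.

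For general $\ell$, we replace polynomials by band-limited functions. Put
$$\epsilon=\sqrt{d/n},\qquad m=\lceil\log_2(n/d)\rceil,\qquad R=2\sqrt m.$$
Replace $\ell$ by its moving average over $[-\epsilon,\epsilon]$, and subtract a constant so that $\ell(0)=0$. This changes excess risks by at most $2\epsilon$, and makes $\ell'$ Lipschitz with constant $1/\epsilon$. The original link is still used to read the score.

Choose an even Schwartz function $K^0$ whose Fourier transform equals $1$ on $[-2,2]$ and vanishes outside $[-4,4]$. Let $K=2K^0-\frac12K^0(\cdot/2)$ and $K_h=h^{-1}K(\cdot/h)$. Then $\hat K=1$ on $[-1,1]$, and $\int|t|K(t)\,dt=0$. With $h_j=2^{-j}$, define
$$p_0=\ell*K,\qquad p_j=\ell*(K_{h_j}-K_{2h_j})\ \ (j\ge1),\qquad \nu_j=h_j/(8R).$$
Then $\|p_j'\|_\infty\le C$, and the spectrum of $p_j$ lies in $[-4/h_j,4/h_j]$.

Draw $J$ uniformly from $\{0,\dots,m\}$, and draw $T$ with density $|K'|/\|K'\|_1$. Call the oracle at $x+\nu_JTu$. The estimator is $G=Du$, where
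$$D=-(m+1)\,\|K'\|_1\,\nu_J^{-1}\operatorname{sgn}(K'(T))\,p_J(s+\nu_JTv).$$

*Bias.* Integration by parts gives
$$\mathbb E[D\mid u,\zeta]=v\sum_{j=0}^m\int K(t)\,p_j'(s+\nu_jtv)\,dt.$$
If $|v|\le R$, then $\hat K(\nu_jv\,\cdot)=1$ on a neighbourhood of the spectrum of $p_j$. The right side then equals $v\,(\ell'*K_{h_m})(s)$. This is within $C|v|h_m/\epsilon\le C\epsilon|v|$ of $v\ell'(s)$. If $|v|>R$, the right side is at most $Cm|v|$ in absolute value. So the error $E=\mathbb E[D\mid u,\zeta]-v\ell'(s)$ satisfies
$$\|E\|_2\le C\epsilon+Cme^{-R^2/4}\le C\epsilon.$$
The bias of $G$ is $\mathbb E[Eu]$. Its norm is at most $\|E\|_2$, by Bessel's inequality.

*Variance.* The Fourier transform of $K-K_2$ vanishes near zero. Hence $K-K_2=\Phi''$ for a Schwartz function $\Phi$, and $\Phi(0)=\frac12\int|t|\Phi''(t)\,dt=0$. It follows that $|\Phi(t)|\le C\min(|t|,1/|t|)$. The measure $\ell''$ has mass at most $2$, so
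$$\sum_{j\ge1}\frac{|p_j(s)|}{h_j}\le\int\sum_{j\ge1}|\Phi(2^j(s-t))|\,\ell''(dt)\le C.$$
We also have $|p_0(s)|\le|s|+C$ and
$$\nu_j^{-1}|p_j(s+\nu_jTv)|\le8R\,|p_j(s)|/h_j+C|Tv|.$$
Therefore $\mathbb ED^2\le Cm(R^2+m)\le Cm^2$, and $\mathbb E\|G\|^2\le Cdm^2$. Lemma D.1 completes the proof. ∎

### C.2. Proof of Theorem 4.1(c)

We give the algorithm the score itself, which can only help it. Let $m=\frac18\log d$ and $k=\lfloor m/20\rfloor$. The construction spreads the offset over $m$ scales, which reduces the information by a factor $m$. A signed mixture of covariate norms reduces it by a further factor $k$.

*Step 1: the signed mixture.* Define a polynomial $P(\xi)=\sum_{i\le2k-2}\alpha_i\xi^i$ by
$$P(\cos\phi)=D_k(\phi)^4,\qquad D_k(\phi)=\frac{\sin(k\phi/2)}{k\sin(\phi/2)}.$$
The Fejér kernel $D_k^2$ is a convex combination of Chebyshev polynomials in $\cos\phi$ of degree below $k$. The absolute coefficients of each of these sum to at most $3^k$. So $W=\sum|\alpha_i|\le9^k\le e^{m/8}$.

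Draw $i$ with probability $|\alpha_i|/W$. Set $w=W\operatorname{sgn}\alpha_i$ and $\rho^2=1+i/k\in[1,3]$. Then $\mathbb Ew=P(1)=1$, and
$$\Omega(\omega):=\mathbb E[we^{-\rho^2\omega^2/2}]=e^{-\omega^2/2}P(e^{-\omega^2/2k}).$$
Define $\phi\in[0,\pi/2)$ by $\cos\phi=e^{-\omega^2/2k}$. Then $|d\phi/d\omega|\le k^{-1/2}$ and $\phi\ge c\min(1,|\omega|/\sqrt k)$. The latter bound gives $1+k\phi\ge c(1+\sqrt k|\omega|)/(1+|\omega|)$. We also have $|D_k|\le C/(1+k\phi)$ and $|D_k'|\le k$. The factor $e^{-\omega^2/2}$ absorbs powers of $1+|\omega|$, so
$$|\Omega(\omega)|+k^{-1/2}|\Omega'(\omega)|\le C(1+\sqrt k|\omega|)^{-3}.\tag{10}$$

*Step 2: the distributions.* Let $\mu\in[-\delta,\delta]^d$, where $\delta=c_0m/\sqrt n$ and $c_0\le1$. A sample is of one of two types, each with probability $1/2$.

- In the first type, $a=0$, and $b$ has density proportional to $(|b|+e^{-2m})^{-1}$ on $[-1,1]$.
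- In the second type, $b=\sigma B$ and $a=\sigma w\mu+\rho Z/\sqrt d$. Here $\sigma$ is a random sign, $\log B$ is uniform on $[-2m,-m]$, and $Z\sim N(0,I)$. These three variables and the pair $(w,\rho)$ are independent.

Since $n\ge d^3$, we have $\sqrt d\,\|\mu\|\le me^{-4m}$. Conditionally on everything except $Z$, the score at a probe is Gaussian, with mean at most $2$ in absolute value and variance at most $12$. Dividing $(a,b)$ by $10$ therefore gives a law in $\mathcal P$. This only divides the risk by $10$, so we omit the scaling.

We have $B\ge d^{-1/4}$, and $|w\langle\mu,x\rangle|\le d^{-1/4}/2$ on $\mathcal X$. So for the second type, the negative part of $\sigma r(x,\zeta)$ has mean $O(e^{-\sqrt d/24})$. Uniformly on $\mathcal X$,
$$f(x)=\text{const}+\tfrac12\langle\mu,x\rangle+O(e^{-\sqrt d/24}).\tag{11}$$

*Step 3: the information in one call.* A call at $0$ carries no information about $\mu$. For a call at $x'\ne0$, put
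$$t=\|x'\|/\sqrt d,\qquad\theta=\langle\mu,x'\rangle/t,\qquad\beta=B/t,\qquad\beta_0=e^{-2m}/t.$$
Then $|\theta|\le me^{-4m}$. Let $\varphi_\rho$ be the $N(0,\rho^2)$ density. The score divided by $t$ has density
$$p_\theta(s)=\tfrac12p^{(1)}(s)+\tfrac12\,\mathbb E\,\varphi_\rho(s-\sigma(\beta+w\theta)),$$
where $p^{(1)}(s)\ge[6m(|s|+\beta_0)]^{-1}$ for $|s|\le1/t$. Its derivative in $\theta$ is
$$\dot p_\theta(s)=-\tfrac12\,\mathbb E[\sigma w\,\varphi_\rho'(s-\sigma(\beta+w\theta))].$$
We claim that
$$\int\dot p_\theta^2/p_\theta\le C/m^2.\tag{12}$$

We use two elementary bounds. The first is Cauchy-Schwarz, and it holds for any random function $\chi$. The second holds for $|h|\le1$.
$$\frac{(\mathbb E\chi(s))^2}{p_\theta(s)}\le2\,\mathbb E\frac{\chi(s)^2}{\varphi_\rho(s-\sigma(\beta+w\theta))},\qquad\int\frac{(\varphi_\rho'(s)-\varphi_\rho'(s+h))^2}{\varphi_\rho(s)}\,ds\le Ch^2.\tag{13}$$

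Suppose first that $t>e^{-m/2}$. Then $|\beta+w\theta|\le2e^{-m/2}$. Since $\mathbb E[\sigma w\varphi_\rho'(s)]=0$, we may subtract $\varphi_\rho'(s)$ inside $\dot p_\theta$. By (13), the information is at most $CW^2e^{-m}$, which proves (12) in this case.

Now suppose that $t\le e^{-m/2}$. By (13),
$$\int(\dot p_\theta-\dot p_0)^2/p_\theta\le CW^4\theta^2\le Ce^{-m}.$$
If $|s|>1/t$, then $|s-\sigma\beta|\ge e^{m/2}/2$. The first bound in (13) and a Gaussian tail bound thus give $\int_{|s|>1/t}\dot p_0^2/p_\theta\le Ce^{-m}$. On the remaining range,
$$\int_{|s|\le1/t}\dot p_0^2/p_\theta\le12m\big(\|\dot p_0\|_2\,\|s\dot p_0\|_2+\beta_0\|\dot p_0\|_2^2\big).\tag{14}$$

The Fourier transform of $\dot p_0$ is $-\frac12\omega S(\omega)\Omega(\omega)$, where
$$S(\omega)=\mathbb E\sin(\omega\beta)=\frac1m\int_{\beta_0}^{\beta_0e^m}\frac{\sin\omega\beta}{\beta}\,d\beta.$$
Standard bounds on the sine integral give $|S|+|\omega S'|\le C/m$ and $|S|\le C/(m\beta_0|\omega|)$. Plancherel's theorem and (10) now yield
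$$\begin{aligned}\|\dot p_0\|_2^2&\le Cm^{-2}\int\omega^2\Omega^2\le Cm^{-2}k^{-3/2},\\ \|s\dot p_0\|_2^2&\le Cm^{-2}\int(\Omega^2+\omega^2\Omega'^2)\le Cm^{-2}k^{-1/2},\\ \beta_0\|\dot p_0\|_2^2&\le Cm^{-2}\int|\omega|\Omega^2\le Cm^{-2}k^{-1}.\end{aligned}$$
So (14) is at most $C/(mk)$, which proves (12).

*Step 4: conclusion.* Since $\|\nabla_\mu\theta\|^2=d$, the Fisher information about $\mu$ in any call has trace at most $Cd/m^2$. For small $c_0$, Lemma D.2 gives
$$\mathbb E[\langle\mu,\hat x\rangle+\|\mu\|]\ge\delta\sqrt d/4=c_0m\sqrt{d/n}\,/4.$$
The error term in (11) is negligible compared with this when $n\le\exp(d^{1/3})$ and $d$ is large. This proves the bound on $\mathfrak M_1$.

For $\mathfrak M_2$, take $b=1$ and $a=\mu+Z/\sqrt d$, with $\delta=1/(4\sqrt n)$. Then $f(x)=1+\langle\mu,x\rangle+O(e^{-d/8})$ on $\mathcal X$. Two evaluations reveal at most two orthogonal projections of $a$, so the information per sample has trace at most $2d$. Lemma D.2 applies again. ∎

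## Appendix D. Technical Lemmas

Both lemmas are standard. The second is a variant of the van Trees argument; compare [CWZ23].

**Lemma D.1.** *Let $g$ be convex on the unit ball. Suppose that $\mathbb E\|G(x)\|^2\le V^2$ and $\|\mathbb EG(x)-\nabla g(x)\|\le\epsilon$ there. Then (4), with constant step $\eta=2/(V\sqrt n)$, satisfies $\mathbb Eg(\bar x_n)-\min g\le2V/\sqrt n+2\epsilon$.*

*Proof.* Let $x^\circ$ minimize $g$. Then
$$2\eta\langle G_i,x_{i-1}-x^\circ\rangle\le\|x_{i-1}-x^\circ\|^2-\|x_i-x^\circ\|^2+\eta^2\|G_i\|^2.$$
Take expectations, sum over $i$, and use convexity. ∎

**Lemma D.2.** *Consider either model of Appendix C.2, with $\mu$ uniform on $[-\delta,\delta]^d$. Suppose that the conditional Fisher information from each sample has trace at most $\mathcal I$. Then every output with $\|\hat x\|\le1$ satisfies*
$$\mathbb E[\langle\mu,\hat x\rangle+\|\mu\|]\ge\tfrac\delta2\big(\sqrt d-\delta\sqrt{n\mathcal I}\big).$$

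*Proof.* Let $\mathcal S$ be the gradient in $\mu$ of the log-likelihood of all the observations. It is a sum of martingale differences, so $\mathbb E_\mu\|\mathcal S\|^2\le n\mathcal I$. The likelihood is smooth in $\mu$, and this bound justifies Fubini's theorem below. Integrating by parts in each $\mu_l$ gives
$$\mathbb E\langle\mu,\hat x\rangle=\sum_l\mathbb E\Big[\frac{\delta^2-\mu_l^2}2\,\hat x_l\,\mathcal S_l\Big]\ge-\frac{\delta^2}2\sqrt{n\mathcal I}.$$
Finally, $\mathbb E\|\mu\|\ge d^{-1/2}\sum_l\mathbb E|\mu_l|=\delta\sqrt d/2$. ∎
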